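\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\EMD}{\mathcal{EMD}}
\newcommand{\lcp}{\mathrm{lcp}}

\title{The Optimal Exponent for Querying Earth Mover's Distance\\ with Low Doubling Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of comparing the earth mover's distance (EMD) of two weighted point sets in $\mathbb{R}^d$ with a threshold $T$. The sets have $n$ points in total, radius $\Delta$ and doubling dimension $\rho$, and $d$ is arbitrary. To resolve a gap $g$ between the EMD and $T$, the algorithm of Ding, Chen, Yang and Wang solves a transportation problem whose size they bound by about $(\Delta/g)^{4\rho+4}$. Standard nets reduce this to $(\Delta/g)^{2\rho}$, and in general doubling metrics that exponent cannot be lowered. We show that in Euclidean space it can be halved. Our deterministic algorithm does not need to know $\rho$, and for fixed $\rho$ its running time is, up to polylogarithmic factors, $d$ times an almost linear function of
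\[
n+\min\big\{(\Delta/g)^{\rho},\ n(1+T/g)^{\rho/2},\ n^2\big\}.
\]
We prove that this expression is also a lower bound for deterministic algorithms based on distance evaluations. With sampling, the time becomes $d\,(\Delta/g)^{\max\{\rho,2\}+o(1)}$, independent of $n$, and this exponent is optimal among all algorithms. The main tool is a directed ``butterfly'' network that encodes all distances between two nets with a number of arcs nearly linear in the packing bound.
\end{abstract}

\section{Introduction}
\label{sec-intro}

The {\em Earth Mover's Distance (EMD)} of two weighted point sets $A,B\subset\mathbb{R}^d$ is the least average distance over which the mass of $A$ must travel to become $B$. It is a common way to compare datasets, for instance when choosing a source domain for transfer learning. Such datasets often have large ambient dimension but small intrinsic dimension, and one often wants to know only whether they are close enough.

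Ding, Chen, Yang and Wang~\cite{DCYW} formalized this as the \textbf{EMD query problem}. Suppose $A$ and $B$ have $n$ points in total and doubling dimension at most $\rho$, and let $\Delta$ be the larger of the radii of their minimum enclosing balls. The task is to compare $\EMD(A,B)$ with a threshold $T$, up to a tolerance $\epsilon\Delta$. The difficulty of an instance is measured by its {\em gap} $g$, where
\begin{equation}
\delta=|\EMD(A,B)-T|,\qquad g=\min\big\{\Delta,\ \max\{\delta,\epsilon\Delta\}\big\}. \label{for-gap}
\end{equation}
The main theorem of~\cite{DCYW} answers the query with a tree of height at most $\log\frac{\Delta}{g}+5$. At the last level, it solves an EMD instance on at most $2^{O(\rho)}(\Delta/g)^{2\rho+2}$ points.

A net of radius $\Theta(g)$ has only $2^{O(\rho)}(\Delta/g)^\rho$ points, so part of this cost is easy to remove. The real obstacle is the number of {\em pairs} of net points. Their distances are needed to accuracy $g$, and replacing a cluster of radius much larger than $g$ by its center loses that accuracy.

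\textbf{Our contribution.} We remove this quadratic cost and determine the right exponents. Throughout, let $\Lambda=\log\frac{4\Delta}{g}$, let $\tilde O(\cdot)$ hide a factor $\Lambda^{O(\rho)}$, and let
\begin{equation}
Q=\min\big\{(\Delta/g)^{\rho},\ n(1+T/g)^{\rho/2},\ n^2\big\}. \label{for-Q}
\end{equation}
\textbf{(1)} We answer the query deterministically, with the same guarantee as~\cite{DCYW}, using $\tilde O(n+Q)$ distance evaluations and almost linear additional time (Theorem~\ref{the-main}). Table~\ref{tab} gives a comparison.
\textbf{(2)} With sampling, the time is $d\,(\Delta/g)^{\max\{\rho,2\}+o(1)}$ for fixed $\rho$. Neither version is told $\rho$ or $\delta$.
\textbf{(3)} Both bounds are tight: the first for deterministic algorithms that use distance evaluations, and the second for all algorithms. Moreover, the Euclidean structure is necessary, since general doubling metrics require the exponent $2\rho$ even with randomization (Theorem~\ref{the-lower}).

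\begin{table}[h]
\centering
\caption{Number of distances evaluated beyond the initial $\tilde O(n)$, up to factors $\Lambda^{O(\rho)}$. Each expression also bounds the size of the flow problem that is solved.}
\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Method & Bound\\
\midrule
Ding {\em et al.}~\cite{DCYW}, with a dense EMD solver & $\min\{(\Delta/g)^{4\rho+4},\ n^2\}$\\
Nets, spanners and minimum cost flow~\cite{HM,BCK} & $\min\{(\Delta/g)^{2\rho},\ n(1+T/g)^{\rho},\ n^2\}$\\
This paper (tight) & $\min\{(\Delta/g)^{\rho},\ n(1+T/g)^{\rho/2},\ n^2\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Existing Methods for Computing EMD}
\label{sec-relate}

Minimum cost flow can be solved in almost linear time~\cite{CKL}, even deterministically~\cite{BCK}. The remaining issue is therefore to represent the distances by a small graph. Agarwal {\em et al.}~\cite{AFPVX} used a well-separated pair decomposition~\cite{CK} to obtain an acyclic network with one path for each pair of points. In doubling metrics, net trees~\cite{HM} give $(1+\eta)$-spanners with about $\eta^{-\rho}$ edges per point. Combining these tools yields the second row of Table~\ref{tab}, which is the best earlier bound we know for our setting.

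In fixed dimension $d$ there are near-linear time approximation schemes~\cite{KNP,FL}. Le and Solomon~\cite{LS} showed that Steiner points reduce the size of Euclidean spanners to about $n\eta^{-(d-1)/2}$. This is the closest precedent for our exponent $\rho/2$, but it depends on the ambient dimension. For arbitrary point sets in high dimension, Andoni and Zhang~\cite{AZ} approximated EMD through directed spanners with non-metric Steiner vertices, and Beretta {\em et al.}~\cite{BCJW} gave a faster reduction to closest pair. Both running times approach $n^2$ as $\eta\to0$. The recent multiscale solver of Maggioni~\cite{Mag} targets intrinsically low-dimensional data and certifies its accuracy; its work bound depends on the number of simplex pivots.

Another approach is sampling~\cite{DNNR}. The convergence rate of empirical measures is well understood~\cite{Dud,WB}, and Niles-Weed and Rigollet~\cite{NR} proved a nearly matching lower bound for estimating the distance. Thus the exponent $\max\{\rho,2\}$ is not new as a {\em number of samples}. Our contribution is to attain it as a {\em running time}. Jacobs and Phillips~\cite{JP} studied such total running times for the squared Wasserstein distance. For general metrics, Azarmehr {\em et al.}~\cite{ABRR} proved an almost quadratic query lower bound, which we use in Section~\ref{sec-lower}.

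Our network borrows its shape from the {\em butterfly algorithm} for oscillatory integral transforms~\cite{MB,CDY}, which ascends one tree while descending another. We use that scheme with path lengths in place of low-rank factors. The coarse-to-fine stopping rule comes from~\cite{DCYW}.

\subsection{Preliminaries}
\label{sec-pre}

We work in the real RAM, where a distance evaluation takes $O(d)$ time. Logarithms are in base $2$. Points may be repeated, the weights of each set are normalized to sum to $1$, and we assume $\Delta>0$ and $\rho\ge1$.

\begin{definition}[EMD]
If the points $a\in A$ and $b\in B$ have weights $\alpha_a$ and $\beta_b$, then $\EMD(A,B)$ is the minimum of $\sum_{a,b}f_{ab}\|a-b\|$ over all $f\ge0$ with $\sum_bf_{ab}=\alpha_a$ and $\sum_af_{ab}=\beta_b$.
\end{definition}

\begin{definition}[EMD Query]
\label{def-query}
Given $A$, $B$, $T\ge0$ and $\epsilon\in(0,1)$, output a true statement among the following. \textbf{Case 1:} $\EMD(A,B)>T$. \textbf{Case 2:} $\EMD(A,B)<T$. \textbf{Case 3:} $|\EMD(A,B)-T|\le\epsilon\Delta$.
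\end{definition}

Such an output meets all four guarantees of \cite[Theorem 2]{DCYW}.

\begin{definition}[Doubling Dimension]
A set $P$ has doubling dimension at most $\rho$ if, for all $p\in P$ and $r>0$, the set $P\cap Ball(p,2r)$ can be covered by at most $2^\rho$ closed balls of radius $r$ centered in $P$.
\end{definition}

\begin{claim}
\label{cla-pack}
Let $P$ have doubling dimension at most $\rho$, and let $0<r\le R$. A subset of $P$ with diameter at most $R$ and pairwise distances larger than $r$ has at most $(4R/r)^\rho$ points.
\end{claim}

Indeed, after $\lceil\log(2R/r)\rceil$ applications of the definition, each ball contains at most one point of the subset. Our upper bounds use only this packing property, which passes to subsets and hence to samples.

We also use the following result of van den Brand {\em et al.}~\cite[Theorem 1.1]{BCK}. In a directed graph with $M$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $C$ in absolute value, a minimum cost flow can be computed deterministically in time $M^{1+o(1)}\log U\log C$.

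\textbf{Organization.} Section~\ref{sec-net} builds the network, Section~\ref{sec-query} uses it to answer queries, and Section~\ref{sec-lower} proves the lower bounds.

\section{Hierarchical Butterfly Network}
\label{sec-net}

Fix a number $D$ that is at least the diameter of $A$ and of $B$, and write $r_i=2^{-i}D$. Fix also integers $h\ge m\ge2$. The parameter $h$ controls the additive error, and $m$ controls the relative error.

For $P\in\{A,B\}$ we use a {\em net tree} with levels $P_0,\dots,P_h\subseteq P$. The points of $P_i$ are more than $r_i$ apart, every point of $P$ is within $r_i$ of $P_i$, and every node $x\in P_{i+1}$ has a parent $\pi(x)\in P_i$ within distance $r_i$. Copies of a point at different levels count as different nodes. The following claim is standard, and we include a proof in the appendix.

\begin{claim}
\label{cla-tree}
Each level of the tree can be built from the previous one with $2^{O(\rho)}|P|$ distance evaluations and other operations, without knowing $\rho$. The construction of level $i$ also finds, for each point of $P$, a node of $P_i$ within distance $r_i$.
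\end{claim}

For $p\in P$, let $p^h$ be the leaf found for $p$, and let $p^i$ be the ancestor of $p^h$ at level $i$. Summing a geometric series gives
\begin{equation}
\|p-p^k\|\le 2r_k\quad\text{and}\quad\|p^i-p^k\|\le2r_k\qquad(k\le i\le h). \label{for-anc}
\end{equation}
By Claim~\ref{cla-pack}, $|P_i|\le2^{\rho(i+2)}$, and a node at level $k$ has at most $2^{\rho(i-k+4)}$ descendants at level $i$. A node counts as its own descendant.

\textbf{Our approach and high-level idea.} Consider two clusters of radii $r$ and $s$ that are a large distance $R$ apart. Up to an error $O(rs/R)$, the distance between their points $a$ and $b$ is a function of $a$ plus a function of $b$. The triangle inequality alone would give the error $O(r+s)$. Hence a unit of flow never needs to remember both of its endpoints precisely. It can start with a precise source and a vague destination. It then repeatedly forgets one level of the source and chooses one more level of the destination, so that $rs$ stays fixed. The number of possible states at each step is about $(R/r)^\rho(R/s)^\rho$, which stays fixed as well. Algorithm~\ref{alg-net} implements this idea.

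\begin{algorithm}[t]
\caption{\textsc{Butterfly}$(A,B,D,h,m)$}
\label{alg-net}
\begin{enumerate}
\item Build the net trees of $A$ and $B$. The leaves $A_h$ are the sources and the leaves $B_h$ are the sinks. Move the weight of each point $p$ to $p^h$.
\item Starting from the pair of roots, visit pairs $(u,v)\in A_k\times B_k$ as follows. If $\|u-v\|\ge8r_k$ or $k=h$, declare $(u,v)$ a {\em block} of level $k$. Otherwise visit every pair consisting of a child of $u$ and a child of $v$.
\item For each block $(u,v)$ of level $k$, let $t=\min\{h,k+m\}$. For all $i,j\in[k,t]$ with $i+j=k+t$, create a vertex $(x,y)$, private to this block, for every descendant $x\in A_i$ of $u$ and every descendant $y\in B_j$ of $v$. Add the following uncapacitated arcs.
\begin{enumerate}
\item {\em Entry:} from each source $a^h$ below $u$ to $(a^t,v)$, with length $\|a^t-v\|$.
\item {\em Inner:} from each $(x,y)$ with $i>k$ to $(\pi(x),y')$, for every child $y'$ of $y$, with length
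\[
\|\pi(x)-y'\|-\|\pi(x)-y\|.
\]
\item {\em Exit:} from $(u,b^t)$ to $b^h$, for each sink $b^h$ below $v$, with length $0$.
\end{enumerate}
\item Round the lengths and weights as described in the text, and return the cost $E$ of a minimum cost flow.
\end{enumerate}
\end{algorithm}

Some lengths are negative, but the network is acyclic. The next lemma is the only place where the analysis uses Euclidean geometry.

\begin{lemma}
\label{lem-cross}
Let $x,x'\in Ball(u,R)$ and $y,y'\in Ball(v,R)$, where $\|u-v\|\ge4R>0$. Then
\[
\Big|\big(\|x'-y'\|-\|x'-y\|\big)-\big(\|x-y'\|-\|x-y\|\big)\Big|\le\frac{\|x-x'\|\,\|y-y'\|}{2R}.
\]
\end{lemma}

\begin{proof}
For $\sigma,\tau\in[0,1]$, let $z=x+\sigma(x'-x)-y-\tau(y'-y)$ and $F(\sigma,\tau)=\|z\|$. Since balls are convex, $\|z\|\ge2R$. The Hessian of the norm at $z$ is $(I-zz^\top/\|z\|^2)/\|z\|$, which has operator norm at most $1/(2R)$. Thus $|\partial_\sigma\partial_\tau F|\le\|x-x'\|\|y-y'\|/(2R)$. The expression inside the absolute value in the lemma is the integral of $\partial_\sigma\partial_\tau F$ over $[0,1]^2$.
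\end{proof}

Define $\theta=0$ if $m=h$, and $\theta=(m+4)2^{-m-2}$ otherwise. Since $m\ge2$, we have $\theta<1/2$.

\begin{lemma}
\label{lem-path}
For all $a\in A$ and $b\in B$, the network has exactly one path from $a^h$ to $b^h$. Its length $\lambda(a,b)$ satisfies
\[
\big|\lambda(a,b)-\|a-b\|\big|\le(m+4)r_h+\theta\|a-b\|.
\]
\end{lemma}

\begin{proof}
By Step 2, exactly one of the pairs $(a^k,b^k)$, $0\le k\le h$, is a block. A path from $a^h$ to $b^h$ must use this block. Along the path, the first coordinates are ancestors of $a^h$ and the second coordinates are ancestors of $b^h$. So the path is
\[
a^h\to(a^t,b^k)\to(a^{t-1},b^{k+1})\to\cdots\to(a^k,b^t)\to b^h.
\]
Writing $i=k+t-j$, its length is
\begin{equation}
\lambda(a,b)=\|a^t-b^k\|+\sum_{j=k}^{t-1}\big(\|a^{i-1}-b^{j+1}\|-\|a^{i-1}-b^j\|\big). \label{for-path}
\end{equation}
If every $a^{i-1}$ in (\ref{for-path}) is replaced by $a^t$, the expression telescopes to $\|a^t-b^t\|$. If the sum is nonempty, then $k<h$ and hence $\|a^k-b^k\|\ge8r_k$. By (\ref{for-anc}), Lemma~\ref{lem-cross} applies with $R=2r_k$. So the replacement changes each summand by at most
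\[
\frac{\|a^t-a^{i-1}\|\,\|b^{j+1}-b^j\|}{4r_k}\le\frac{2r_{i-1}r_j}{4r_k}=r_{i+j-k}=r_t.
\]
There are at most $m$ summands, and $\|a^t-b^t\|$ is within $4r_t$ of $\|a-b\|$ by (\ref{for-anc}). The total error is therefore at most $(m+4)r_t$.

If $t=h$, we are done. Otherwise $t=k+m<h$. Then $\|a-b\|\ge8r_k-4r_k=2^{m+2}r_t$, and so $(m+4)r_t\le\theta\|a-b\|$.
\end{proof}

\begin{lemma}
\label{lem-size}
The network has at most $M=2^{O(\rho)}h^2\min\{2^{\rho h},\,n2^{\rho m/2},\,n^2\}$ arcs. Steps 2 and 3 use $O(M)$ distance evaluations and other operations.
\end{lemma}

\begin{proof}
A pair visited at level $k\ge1$ has distance less than $8r_{k-1}+2r_{k-1}=20r_k$. By Claim~\ref{cla-pack}, each node therefore lies in $2^{O(\rho)}$ visited pairs. There are at most $\min\{n,2\cdot2^{\rho(h+2)}\}$ leaves, each with $h+1$ ancestors. This bounds the numbers of visited pairs, entry arcs and exit arcs.

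Now fix one of the at most $(h+1)^2$ triples $(k,i,j)$ in Step 3, and let $X$ be the number of its vertices $(x,y)$ over all blocks of level $k$. Given $x$, there are $2^{O(\rho)}$ choices for the block, and then $2^{\rho(j-k+4)}$ choices for $y$. Together with the symmetric count, this gives
\begin{equation}
X\le2^{O(\rho)}\min\big\{|A_i|\,2^{\rho(j-k)},\ |B_j|\,2^{\rho(i-k)}\big\}. \label{for-count}
\end{equation}
Since $|A_i|\le2^{\rho(i+2)}$ and $i+j-k=t\le h$, we get $X\le2^{O(\rho)}2^{\rho h}$. Since $(i-k)+(j-k)=t-k\le m$, one of $i-k$ and $j-k$ is at most $m/2$, so $X\le2^{O(\rho)}n2^{\rho m/2}$. Since $(x,y)$ determines its block of level $k$, also $X\le n^2$.

Each vertex has $2^{O(\rho)}$ outgoing inner arcs. The network is generated by traversing the subtrees of each block, and each arc needs at most two distances.
\end{proof}

\textbf{Rounding.} Every flow decomposes into paths from sources to sinks. So before rounding, the minimum flow cost equals the optimal cost of transporting $A$ to $B$ under the cost function $\lambda$. By Lemma~\ref{lem-path}, it is within $(m+4)r_h+\theta\,\EMD(A,B)$ of $\EMD(A,B)$.

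We subtract the distance between the two roots from every entry arc, and add it back to the final answer. Entry lengths now lie in $[-2D,2D]$. An inner arc leaving a vertex with $y\in B_j$ has length in $[-r_j,r_j]$. We round all lengths down to multiples of $r_h$, which gives integral costs of size $O(2^h)$. Each path changes by at most $(m+1)r_h\le D$, and afterwards any two source-to-sink paths differ in length by at most $10D$.

Let $n'$ be the number of leaves and $U=20\cdot2^hn'$. By rounding prefix sums, we make all leaf weights multiples of $1/U$, changing each by at most $1/U$ and keeping both totals equal to $1$. A transportation plan for either choice of weights becomes a plan for the other after rerouting at most $2n'/U$ mass. So the optimum changes by at most $20Dn'/U=r_h$. The additive errors sum to $(m+4)r_h+(m+1)r_h+r_h\le2(m+4)r_h$.

\textbf{Running time.} After scaling the weights by $U$, we may give every arc capacity $U$, because the network is acyclic. As $\log U=O(h+\log M)$, the algorithm of~\cite{BCK} takes $h^2M^{1+o(1)}$ time. We have proved the following.

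\begin{theorem}
\label{the-net}
Algorithm~\ref{alg-net} returns a number $E$ with
\[
|E-\EMD(A,B)|\le2(m+4)r_h+\theta\,\EMD(A,B).
\]
It uses $2^{O(\rho)}hn+O(M)$ distance evaluations and $2^{O(\rho)}hn+h^2M^{1+o(1)}$ further time, where $M$ is as in Lemma~\ref{lem-size}.
\end{theorem}

\begin{remark}[\textbf{Relative error}]
Let $\eta\le1/4$ and $\EMD(A,B)>0$. Let $m_\eta\ge2$ be the least integer with $(m_\eta+4)2^{-m_\eta-2}\le\eta$. Use $m=\min\{h,m_\eta\}$, and increase $h$ until $2(m+4)r_h\le\eta E$. This gives a $(1\pm O(\eta))$-approximation at some $h=O\big(\log(2+\frac{\Delta}{\eta\,\EMD(A,B)})\big)$. The network has $n\eta^{-\rho/2}h^2\log^{O(\rho)}(1/\eta)$ arcs, whatever the value of $d$.
\end{remark}

\section{EMD Query Algorithm}
\label{sec-query}

\textbf{High-level idea of Algorithm~\ref{alg-query}.} We increase $h$ until the estimate can be separated from $T$. The estimate has to be accurate only when the EMD is near $T$, so a relative error of about $r_h/T$ is harmless. This determines $m$. In the sampling version, each round first replaces $A$ and $B$ by samples. Since $\rho$ is unknown, we enlarge a sample until it is close to an independent copy of itself.

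\begin{theorem}
\label{the-main}
Let $A,B\subset\mathbb{R}^d$ have doubling dimension at most $\rho$, and let $g$ and $Q$ be as in (\ref{for-gap}) and (\ref{for-Q}).

\textbf{(i)} The deterministic version of Algorithm~\ref{alg-query} answers the EMD query correctly. It accesses the points only through $\tilde O(n+Q)$ distance evaluations, and runs in time
\[
\tilde O\big(d(n+Q)+Q^{1+o(1)}\big).
\]

\textbf{(ii)} Suppose that a number $D\in[2\Delta,4\Delta]$ is given, and that a point of either set can be drawn according to the weights in $O(d)$ time. Let $\phi\in(0,1/2)$ and $Q'=(\Delta/g)^{\max\{\rho,2\}}\log\frac1\phi$. With probability at least $1-\phi$, the sampling version answers correctly and runs in time
\[
\tilde O\big(dQ'+(Q')^{1+o(1)}\big).
\]
\end{theorem}

\begin{remark}
(i) The assumptions of the sampling version can be met by $O(nd)$ preprocessing, done once for each dataset: compute the distance in Step 1 and an alias table for the weights.

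(ii) The hidden factor $\Lambda^{O(\rho)}$ is at most $2^{O(\rho)}(\Delta/g)^{c\rho}$ for any fixed $c>0$. So the improvement in the exponent of $\Delta/g$ does not require $\rho$ to be constant.

(iii) If the net trees are kept between rounds, the term linear in $n$ is $2^{O(\rho)}nd\Lambda$, as in~\cite{DCYW}. Any minimum cost flow solver can be used in Algorithm~\ref{alg-net}; this choice affects only the time spent on flows.
\end{remark}

\begin{algorithm}[t]
\caption{\textsc{Butterfly EMD Query}}
\label{alg-query}
\textbf{Input:} $A$, $B$, $T$ and $\epsilon$; in the sampling version, also $D$ and $\phi$.
\begin{enumerate}
\item If $D$ is not given, compute in each set the largest distance from its first point, and let $D$ be twice the larger of the two values. Thus $D\in[2\Delta,4\Delta]$.
\item For $h=2,3,\dots$, let $r_h=2^{-h}D$ and $e_h=20(h+4)r_h$, and do the following.
\begin{enumerate}
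\item {\em Deterministic version.} Let $m$ be the least integer in $[2,h]$ with $2^{-m}T\le r_h$, or $m=h$ if there is none. Let $E_h=\textsc{Butterfly}(A,B,D,h,m)$.
\item {\em Sampling version.} Let $N_0=\lceil4^h(h+\ln\frac{16}{\phi})\rceil$. For each $P\in\{A,B\}$, try $N=N_0,2N_0,4N_0,\dots$ in turn. Draw two fresh samples $\hat P,\hat P'$, each of $N$ independent points of weight $1/N$. Accept $\hat P$ as soon as
\[
\textsc{Butterfly}(\hat P,\hat P',D,h,h)\le6(h+4)r_h.
\]
Let $E_h=\textsc{Butterfly}(\hat A,\hat B,D,h,h)$ for the two accepted samples.
\item If $E_h>T+e_h$, return ``Case 1''. If $E_h<T-e_h$, return ``Case 2''. Otherwise, if $16e_h\le\epsilon D$, return ``Case 3''.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The proof of Theorem~\ref{the-main} rests on two lemmas. The first uses the usual multiscale bound for empirical measures~\cite{Dud,WB}.

\begin{lemma}
\label{lem-sample}
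Let $\bar\rho=\max\{\rho,2\}$. With probability at least $1-\phi$, the following holds in every round $h$ and for both $P\in\{A,B\}$. Step 2(b) accepts a sample of size at most $\max\{N_0,2\cdot2^{\bar\rho(h+2)}\}$, and this sample satisfies $\EMD(P,\hat P)\le9(h+4)r_h$.
\end{lemma}

\begin{proof}
For samples of size $N$, let $\mu=\mathbb{E}\,\EMD(P,\hat P)$ and $\mu'=\mathbb{E}\,\EMD(\hat P,\hat P')$. EMD is convex in each measure and $\mathbb{E}\hat P'=P$, so $\mu\le\mu'$. The triangle inequality gives $\mu'\le2\mu$.

To bound $\mu$, consider a net tree of $P$, used only in the analysis. Move both $P$ and $\hat P$ to its leaves, at total cost at most $2r_h$, and route their difference along the tree. If a node $x\in P_i$ has weight $w_x$ below it, then its parent edge carries expected mass at most $\sqrt{w_x/N}$. By the Cauchy--Schwarz inequality, for $N\ge2^{\bar\rho(h+2)}$ we get
\begin{equation}
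\mu\le2r_h+\sum_{i=1}^hr_{i-1}\sqrt{|P_i|/N}\le2r_h+\sum_{i=1}^hr_{i-1}2^{i-h}=2(h+1)r_h. \label{for-mu}
\end{equation}

Changing one sample point changes $\EMD(P,\hat P)$ and $\EMD(\hat P,\hat P')$ by at most $D/N$. By McDiarmid's inequality, each deviates from its mean by more than $r_h$ with probability at most $2\exp(-N4^{-h})$. Summed over both quantities, both sets and all $N=2^jN_0$, this is at most $16\exp(-N_04^{-h})\le\phi\exp(-h)$. So with probability at least $1-\phi$, no such deviation occurs in any round. Assume this from now on.

By Theorem~\ref{the-net}, the tested value is within $2(h+4)r_h$ of $\EMD(\hat P,\hat P')$. If $N\ge2^{\bar\rho(h+2)}$, then by (\ref{for-mu}) it is at most $4(h+1)r_h+r_h+2(h+4)r_h\le6(h+4)r_h$, so the sample is accepted. Conversely, any accepted sample satisfies
\[
\EMD(P,\hat P)\le\mu'+r_h\le\EMD(\hat P,\hat P')+2r_h\le8(h+4)r_h+2r_h\le9(h+4)r_h.\qedhere
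\]
\end{proof}

\begin{lemma}
\label{lem-est}
In the deterministic version, and in the sampling version on the event of Lemma~\ref{lem-sample}, every round satisfies $|E_h-\EMD(A,B)|\le e_h+\delta/2$.
\end{lemma}

\begin{proof}
In the deterministic version, either $\theta=0$ or $2^{-m}T\le r_h$. In both cases $\theta T\le(h+4)r_h$. By Theorem~\ref{the-net}, the error is at most
\[
2(h+4)r_h+\theta(T+\delta)\le3(h+4)r_h+\delta/2.
\]
In the sampling version, Theorem~\ref{the-net}, Lemma~\ref{lem-sample} and the triangle inequality bound the error by $(2+9+9)(h+4)r_h=e_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-main}]
For the sampling version, assume the event of Lemma~\ref{lem-sample}.

We first prove correctness. If $\EMD(A,B)\le T$, then Lemma~\ref{lem-est} gives $E_h\le T-\delta+e_h+\delta/2\le T+e_h$, so Case 1 is never returned. Symmetrically, Case 2 is never returned if $\EMD(A,B)\ge T$. If round $h$ returns neither of them, then $|E_h-T|\le e_h$. Hence $\delta\le2e_h+\delta/2$, that is,
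\begin{equation}
\delta\le4e_h. \label{for-stop}
\end{equation}
So Case 3 is returned only when $\delta\le\epsilon D/4\le\epsilon\Delta$.

Next, let $h^*$ be the least $h\ge2$ with $8e_h\le g$. If $8e_{h^*}\le\delta$, then (\ref{for-stop}) fails for $h^*$. Otherwise $16e_{h^*}\le2\epsilon\Delta\le\epsilon D$. In both cases the algorithm stops by round $h^*$. Therefore every executed round has
\[
h=O(\Lambda),\qquad 2^h=O(\Lambda\Delta/g),\qquad 1/r_h=O(\Lambda/g).
\]

In the deterministic version, the choice of $m$ gives $2^m\le\max\{4,2T/r_h\}=O(\Lambda(1+T/g))$. Thus $M=\tilde O(Q)$ in every round, and (i) follows from Theorem~\ref{the-net}.

In the sampling version, each round calls Algorithm~\ref{alg-net} $O(\rho h)$ times. Each call has $\tilde O(Q')$ input points and $M=\tilde O((\Delta/g)^\rho)$. This proves (ii).
\end{proof}

\section{Lower Bounds}
\label{sec-lower}

In this section $\rho$ is fixed, $K=2^\rho\ge2$ is an integer, and constants may depend on $\rho$. Integrality is no restriction, because $2^\rho$ counts balls. Part (i) below concerns a promise problem, which any query algorithm solves when run with $\epsilon=g/(2\Delta)$.

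\begin{theorem}
\label{the-lower}
\textbf{(i)} Let $n\ge2K$ and $0<8g\le T\le\Delta/2$, and define $Q$ by (\ref{for-Q}). Consider Euclidean instances, in any dimension, with at most $n$ points, radii at most $\Delta$ and doubling dimensions at most $\rho$. Suppose a deterministic algorithm accesses the points only through distance evaluations and distinguishes $\EMD(A,B)\ge T+g$ from $\EMD(A,B)\le T-g$. Then it makes $\Omega(n+Q)$ evaluations in the worst case.

\textbf{(ii)} For small $\epsilon$, any algorithm that answers Euclidean EMD queries with probability at least $2/3$ must read $\Omega\big(\epsilon^{-2}+\epsilon^{-\rho}/\log^{2\rho}\frac1\epsilon\big)$ points on some instance with doubling dimensions at most $\rho$ and $d=O(\log^5\frac1\epsilon)$.

\textbf{(iii)} Suppose $A$ and $B$ have doubling dimension at most $\rho$ but lie in a general metric space given by a distance oracle. For every fixed $\zeta>0$, answering EMD queries with probability at least $2/3$ requires $\Omega(\epsilon^{-2\rho+\zeta})$ evaluations.
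\end{theorem}

The hard instances are indexed by strings over $\Sigma=\{0,\dots,K-1\}$. Write $x|j$ for the prefix of $x$ of length $j$, and $\lcp(x,y)$ for the length of the longest common prefix.

\begin{lemma}
\label{lem-strings}
Let the points of $P$ be indexed by distinct strings of equal length over $\Sigma$. Suppose that for every $j$ there is $c_j>0$ such that distinct points with $\lcp=j$ are at distance at least $c_j$, and points with $\lcp>j$ are at distance at most $c_j/2$. Then every subset of $P$ has doubling dimension at most $\rho$.
\end{lemma}

\begin{proof}
The hypothesis passes to subsets, so it suffices to treat $P$. Suppose $P\cap Ball(p,2r)$ has at least two points, and let $j$ be the length of the longest prefix common to all of them. One of them has $\lcp$ exactly $j$ with $p$, so $2r\ge c_j$. The next symbol splits these points into at most $K$ parts, each of diameter at most $c_j/2\le r$.
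\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}(i)]
Let $s\ge0$ and $L\ge1$ be integers, and put $H=s+L$ and $q=K^L$. Define $w_j>0$ by $w_j^2=\frac32\,4^{-j}$ for $1\le j<H$ and $w_H^2=2\cdot4^{-H}$. Then $2\sum_{i>j}w_i^2=4^{-j}$ for $0\le j<H$.

For each string $z$ of length between $1$ and $H$, take unit vectors $\mathbf e_z$ and $\mathbf f_z$. They are mutually orthogonal, except that $\mathbf f_z=\mathbf e_z$ when $z$ has length at most $s$. Let $A$ and $B$ consist of the equally weighted points
\[
a_x=\sum_{j=1}^Hw_j\mathbf e_{x|j},\qquad b_y=\sum_{j=1}^Hw_j\mathbf f_{y|j}\qquad(x,y\in\Sigma^H).
\]
Within each set, distinct points are at distance $2^{-\lcp}$, so Lemma~\ref{lem-strings} applies. Also $\|a_x-b_y\|=2^{-\min\{s,\lcp(x,y)\}}$, so $\EMD(A,B)=2^{-s}$.

There are $K^sq^2$ pairs $(a_x,b_y)$ with $x|s=y|s$, and they split into $q$ perfect matchings. Suppose the algorithm evaluates at most $K^sq^2/2$ distances on this instance. Then one of the matchings has at least half of its pairs unevaluated. For each of these unevaluated pairs $(a_x,b_y)$, redefine $\mathbf f_y:=\mathbf e_x$.

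The vectors $\mathbf f_z$ remain orthonormal, so the only distances that change are those of the chosen pairs. The algorithm therefore gives the same output on the new instance. But each chosen pair now has distance
\[
\sqrt{4^{-s}-2w_H^2}=2^{-s}\sqrt{1-4^{1-L}}\le2^{-s}(1-2\cdot4^{-L}).
\]
So the new EMD is at most $2^{-s}(1-4^{-L})$.

We apply this argument to the construction scaled so that $2^{-s}(1-4^{-L}/2)$ becomes $T$. The two values of the EMD then lie on opposite sides of $T$, at distance at least $4^{-L}T/2$ from it. The radii are at most $2^{s+1}T$. Choose the largest $L$ with $4^L\le T/(2g)$ and $2K^L\le n$. Then choose the largest $s$ with $2^s\le\Delta/(2T)$ and $2K^{s+L}\le n$. The assumptions ensure $L\ge1$ and $s\ge0$, and both instances satisfy the promise. Hence more than $K^sq^2/2$ evaluations are needed. Finally,
\[
q=\Omega\big(\min\{n,(T/g)^{\rho/2}\}\big),\qquad K^sq^2=\Omega\big(\min\{nq,(\Delta/T)^\rho q^2\}\big)=\Omega(Q).
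\]

For the term $n$, let $A$ be $n-2$ equally weighted copies of the origin, and let $B$ be two points of norm $3T/4$. If the algorithm leaves half of $A$ untouched, move that half by $2T$ in a new orthogonal direction. This raises the EMD from $3T/4$ to at least $11T/8$ without changing the output.
\end{proof}

The next proof uses moment matching, as is usual for sampling lower bounds (compare~\cite{NR}). We give a direct version that also allows the algorithm to read points by index.

\begin{proof}[Proof of Theorem~\ref{the-lower}(ii)]
For the term $\epsilon^{-2}$, let $B=\{0\}$ and $T=1/2$. Let each of sufficiently many equally weighted points of $A$ independently equal $1$ with probability $\frac12\pm2\epsilon$, and $0$ otherwise. The answer to the query reveals the sign of the bias, which classically takes $\Omega(\epsilon^{-2})$ observations.

For the other term, let $L$ be large and $G=K^L$. Let $k$ be the least even integer with $k\ge\log G+5$. Put $\gamma=2(1+1/L)$ and $\xi=1/(8k^2)\le1/L$. The metric $\gamma^{-\lcp}$ on $\Sigma^L\times\{0,1\}$ embeds isometrically in Euclidean space, by the construction above with suitable weights $w_j$. By the Johnson--Lindenstrauss lemma~\cite{JL}, it embeds in dimension $O(\xi^{-2}\log G)=O(k^5)$ with all distances multiplied by factors in $[1,1+\xi]$. Lemma~\ref{lem-strings} applies with $c_j=\gamma^{-j}$.

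Let $B$ be uniform on these $2G$ points. Fix a parity $\omega\in\{0,1\}$. Independently for each $x\in\Sigma^L$, draw $k$ uniform bits conditioned on their sum $S_x$ having parity $\omega$. For each drawn bit $b$, add a copy of the point $(x,b)$ to $A$. List these $kG$ equally weighted points in random order. Let
\[
Y=\frac1G\sum_x|S_x-k/2|\le k/2.
\]
At least $Y/k$ mass must move, each unit by at least $\gamma^{-L}$. Moving that much mass within the pairs $\{(x,0),(x,1)\}$ suffices. Hence
\begin{equation}
Y\le k\gamma^L\,\EMD(A,B)\le(1+\xi)Y\le Y+\tfrac1{16k}. \label{for-Y}
\end{equation}
Let $\mu_\omega$ be the mean of $Y$ under parity $\omega$. The second difference of $j\mapsto|j-k/2|$ is $2$ at $k/2$ and $0$ elsewhere. Summing by parts twice gives
\[
|\mu_0-\mu_1|=2^{1-k}\Big|\sum_{j=0}^k(-1)^j\binom kj|j-k/2|\Big|=2^{2-k}\binom{k-2}{k/2-1}\ge\frac1k.
\]
By Chebyshev's inequality, $|Y-\mu_\omega|\le1/(8k)$ with probability $1-O(k^4/G)=1-o(1)$. Set $T=(\mu_0+\mu_1)/(2k\gamma^L)$. By (\ref{for-Y}), with probability $1-o(1)$ we have $\delta>1/(4k^2\gamma^L)$, and the two parities put the EMD on opposite sides of $T$. Since $\Delta\le2$, a correct answer then reveals $\omega$ whenever $\epsilon\le1/(8k^2\gamma^L)$. Take the largest $L$ satisfying this inequality. Then $k=\Theta(\log\frac1\epsilon)$ and, since $\gamma^L=\Theta(2^L)$, we have $G=\Omega((\epsilon k^2)^{-\rho})$.

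Suppose the algorithm reads at most $kG/2$ points of $A$. Because the order is random, each new read gives a uniformly random unread item. The probability that all $k$ items of some $x$ are read is at most $G2^{-k}\le1/32$. If this does not happen, the observed bits are independent and uniform under both parities. So the two views have total variation distance at most $1/32$, and the algorithm cannot identify $\omega$ with probability $2/3-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}(iii)]
Azarmehr {\em et al.}~\cite[Theorem 2]{ABRR} proved the following. For every $\zeta'>0$ there is $\epsilon_0>0$ such that estimating, within $\epsilon_0$, the EMD of two distributions of support size $N$ in a metric $c$ with values in $[0,1]$ requires $\Omega(N^{2-\zeta'})$ queries to $c$. This holds for randomized algorithms with success probability $2/3$.

Take $\zeta'=\zeta/\rho$, the largest $L$ with $\epsilon\le\epsilon_02^{-L}$, and $N=K^L$. Let $A$ and $B$ be disjoint weighted copies of the two supports, each indexed by $\Sigma^L$. Define the distance to be $2^{-\lcp}$ between distinct points of the same set, and $1+2^{-L}c(a,b)$ between $a\in A$ and $b\in B$. Distances of the first kind lie in $[2^{1-L},1]$, and those of the second kind lie in $[1,1+2^{-L}]$. So this is a metric, $\Delta\le1$, and Lemma~\ref{lem-strings} applies to both sets.

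Each distance costs at most one query to $c$, and the new EMD is $1$ plus $2^{-L}$ times the old one. A binary search over $T\in[1,1+2^{-L}]$, with majority votes, estimates the old EMD within $\epsilon_0$. The number of EMD queries depends only on $\epsilon_0$. So one query needs $\Omega(N^{2-\zeta'})=\Omega(\epsilon^{-2\rho+\zeta})$ evaluations.
\end{proof}

\section{Future Work}

We have determined the exponent of the EMD query problem for Euclidean sets of low doubling dimension. Several questions remain. Our upper bounds carry a factor $\Lambda^{O(\rho)}$, mainly because errors accumulate along each path, and we do not know whether it can be replaced by $2^{O(\rho)}\Lambda^{O(1)}$. The two terms of $Q$ that depend on $n$ are shown to be optimal only for deterministic algorithms that use distance evaluations. Finally, our results are theoretical, and the performance of the network with practical flow solvers remains to be tested.

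\appendix
\section{Proof of Claim~\ref{cla-tree}}

Let $P_0$ consist of any one point. For every $p\in P$ we maintain the list $\mathcal L_i(p)$ of all nodes of $P_i$ within distance $2r_i$ of $p$. By the covering property, one of them is within $r_i$ of $p$.

To build $P_{i+1}$, first make a copy of each node of $P_i$ as its own child. Then scan the points $p\in P$. Any node of level $i+1$ within $2r_{i+1}=r_i$ of $p$ has its parent in $\mathcal L_i(p)$. So by examining the current children of the nodes in $\mathcal L_i(p)$, we can tell whether $p$ is within $r_{i+1}$ of a node already chosen. If it is not, we add $p$ to $P_{i+1}$, as a child of a node of $\mathcal L_i(p)$ within distance $r_i$. This gives the separation, covering and parent properties. A second scan over the same children produces the lists $\mathcal L_{i+1}(p)$.

By Claim~\ref{cla-pack}, every list and every set of children has at most $16^\rho$ nodes. Hence both scans take $2^{O(\rho)}$ operations per point. \qed

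\end{document}
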